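# Beyond Symmetrization and Contraction: A Short Proof of the Generalization Bound for PNU Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakai, du Plessis, Niu and Sugiyama showed that classifiers learned from positive, negative and unlabeled (PNU) data satisfy a dimension-free generalization error bound. The known proofs pass through Rademacher complexity, using symmetrization and Talagrand's contraction lemma. In this paper, we give a short proof that uses none of these. The key idea is that adding a point to the sample can only increase the margin of the most overfitted classifier at that point. Averaging this fact over a Poisson sample size leaves only a second moment to compute. The proof gives the full theorem, and it lowers the complexity factor from $2B$ to $B+\min(B,1)$, where $B$ is the product of the norm bounds on weights and features.

## 1 Introduction

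Unlabeled data can be used to estimate the classification risk without any cluster or manifold assumption. Building on learning from positive and unlabeled data [1], Sakai et al. [2] constructed unbiased risk estimators that use all three kinds of data. They proved a variance reduction theorem for a fixed classifier, and a generalization error bound that is uniform over norm-bounded linear classifiers. The constants were improved in [3]. Hirose et al. [4] recently treated more general estimators, with a bound in terms of covering numbers.

The variance theorem amounts to minimizing a quadratic. The uniform bound, however, rests on the Rademacher method [5–7]. One introduces a second sample, inserts random signs, and removes the loss by the contraction lemma [8]. The shortest proof of that lemma known to us is an induction over the sample points, which compares two near-maximizers at each step [7, 9]. A recent exposition is [10]. The aim of this paper is to do without these steps.

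Our key idea is to use the *monotonicity* of the ramp loss, which the Rademacher method ignores. We follow the classifier with the largest gap between true and empirical risk as points are added. Its margin at each new point cannot decrease. When the sample size is Poisson, this compares the expected gap directly with a linear function of the data. As in the standard proof, we finish with the Cauchy–Schwarz and bounded differences inequalities. We include a proof of the latter, so the argument is self-contained.

The individual devices are classical. Poisson sample sizes for empirical processes go back to Kac [11], and our averaging step is an elementary case of the Mecke equation [12, Theorem 4.1]. Leave-one-out comparisons are standard in stability analysis [13]. Successive maximizers are compared in the analysis of follow-the-leader algorithms [14], where Poisson sample sizes have also been used [15]. We are not aware of earlier work that combines these devices to replace symmetrization and contraction.

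Sections 2 and 3 fix the notation and recall the estimators. Section 4 states the results, and Section 5 concludes. The full proofs are in the appendices, with the new argument in Appendix B.

## 2 Background

This section recalls the setting of [2].

### 2.1 Problem Settings

Let $(X,Y)\in\mathbb R^d\times\{\pm1\}$ have class prior $\pi=\Pr(Y=+1)$ and class-conditional densities $p_+$ and $p_-$. The marginal density is $p_u=\pi p_++(1-\pi)p_-$. For each $j\in\{+,-,u\}$ we observe $n_j\ge1$ points $x^j_1,\dots,x^j_{n_j}$ drawn from $p_j$. All points are independent. We write $\mathbb E_j$ and $\operatorname{Var}_j$ for the mean and variance under $p_j$.

### 2.2 PN, PU and NU Learning

Let $\ell$ be a bounded loss with $\ell(t)+\ell(-t)=1$. For a decision function $g$, put

$$
R_\pm(g)=\mathbb E_\pm[\ell(\pm g(X))],\qquad R_{u,\pm}(g)=\mathbb E_u[\ell(\pm g(X))].
$$

The risk is $R=\pi R_++(1-\pi)R_-$. With hats denoting sample averages, the three basic estimators are

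$$
\begin{aligned}
\hat R_{\rm pn}&=\pi\hat R_++(1-\pi)\hat R_-,\\
\hat R_{\rm pu}&=2\pi\hat R_++\hat R_{u,-}-\pi,\\
\hat R_{\rm nu}&=2(1-\pi)\hat R_-+\hat R_{u,+}-(1-\pi).
\end{aligned}
$$

We have $R_{u,-}=\pi(1-R_+)+(1-\pi)R_-$ and $\hat R_{\rm pu}+\hat R_{\rm nu}=2\hat R_{\rm pn}$, so all three are unbiased for $R$.

## 3 Learning from PNU Data

For $\gamma\in[0,1]$, the PNPU and PNNU estimators of [2] are

$$
\hat R^\gamma_{\rm pnpu}=\gamma\hat R_{\rm pn}+(1-\gamma)\hat R_{\rm pu},\qquad
\hat R^\gamma_{\rm pnnu}=\gamma\hat R_{\rm pn}+(1-\gamma)\hat R_{\rm nu}.
$$

As in [3, 4], we treat them together using a signed parameter $\eta\in[-1,1]$:

$$
\hat R^\eta=(1+\eta)\pi\hat R_++(1-\eta)(1-\pi)\hat R_-+\eta(\hat R_{u,-}-\pi). \tag{1}
$$

PNPU is the case $\eta=1-\gamma$, and PNNU is the case $\eta=\gamma-1$. Define the weights

$$
a_+=(1+\eta)\pi,\qquad a_-=(1-\eta)(1-\pi),\qquad a_u=|\eta|.
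$$

Let $s_+=1$ and $s_-=-1$. Let $s_u=-1$ if $\eta\ge0$, and $s_u=1$ otherwise. By the symmetry of the loss,

$$
\hat R^\eta(g)=\text{const}+\sum_j\frac{a_j}{n_j}\sum_{i=1}^{n_j}\ell\big(s_jg(x_i^j)\big),
\qquad \mathbb E\hat R^\eta(g)=R(g). \tag{2}
$$

## 4 Theoretical Analyses

This section states both guarantees of [2], each in a slightly stronger form. Our contribution is the proof of the second. The first is included for completeness, and its proof is essentially the calculation in [2].

### 4.1 Variance Analysis

Fix $g$, let $\sigma_j^2=\operatorname{Var}_j[\ell(g(X))]$, and put

$$
v_+=\frac{\pi^2\sigma_+^2}{n_+},\qquad v_-=\frac{(1-\pi)^2\sigma_-^2}{n_-},\qquad v_u=\frac{\sigma_u^2}{n_u},\qquad v=v_++v_-+v_u.
$$

The following is proved in Appendix A.

**Theorem 1.** *If $v_+\ne v_-$, the variance of $\hat R^\eta(g)$ is minimized at $\eta^*=(v_--v_+)/v\in[-1,1]$, where it is smaller than that of $\hat R_{\rm pn}(g)$ by $(v_--v_+)^2/v$. No $\eta$ with $\eta(v_--v_+)\le0$ reduces the variance.*

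Thus PNPU can help exactly when $v_+<v_-$, and PNNU exactly when $v_+>v_-$. The only exception is $v_+=v_-$, which [2] informally describes as having probability zero. In the limit $n_u\to\infty$, the optimal $\gamma=1-|\eta^*|$ is $2\min(v_+,v_-)/(v_++v_-)$. This recovers Lemmas 1 and 2 and Theorem 3 of [2].

### 4.2 Generalization Error Bounds

Let $\phi$ be a measurable feature map into a separable Hilbert space, with $\|\phi(x)\|\le C_\phi$. Put

$$
\mathcal G=\{g(x)=\langle w,\phi(x)\rangle:\|w\|\le C_w\},\qquad B=C_wC_\phi,\qquad m=\min(B,1).
$$

From now on, $\ell(t)=\frac12\max(0,\min(2,1-t))$ is the ramp loss. The generalization error is $I(g)=\mathbb E[\ell_{01}(Yg(X))]$, where $\ell_{01}(t)=(1-\operatorname{sign}t)/2$.

**Theorem 2.** *Fix $\eta\in[-1,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
I(g)\le2\hat R^\eta(g)+\Big(B+m+\sqrt{2\ln(1/\delta)}\Big)
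\left(\frac{(1+\eta)\pi}{\sqrt{n_+}}+\frac{(1-\eta)(1-\pi)}{\sqrt{n_-}}+\frac{|\eta|}{\sqrt{n_u}}\right). \tag{3}
$$

**Sketch of proof (the full proof is in Appendix B).** Split a margin $t$ into its clipped part $\psi(t)=1-2\ell(t)$ and the remainder $\rho(t)=t-\psi(t)$. Both are nondecreasing. Consider the classifier that maximizes the deviation of $\psi$ from its mean. Since $\psi$ is nondecreasing, adding a point cannot lower this classifier's margin at that point. Since $\rho$ is nondecreasing, it follows that the deviation of $\rho$ at the same classifier has nonnegative mean when the sample size is Poisson. We may therefore add the two deviations. Their sum is linear in $w$, and Cauchy–Schwarz bounds it.

For $\eta=1-\gamma$, the three numerators in (3) are $(2-\gamma)\pi$, $\gamma(1-\pi)$ and $1-\gamma$. For $\eta=\gamma-1$, they are $\gamma\pi$, $(2-\gamma)(1-\pi)$ and $1-\gamma$. Since $m\le B$, Theorem 2 implies both bounds of [2, Theorem 4]. It also implies the later, sharper version in [3]:

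| Result | Factor multiplying the last bracket of (3) |
|---|---|
| [2, Theorem 4] | $2B+3\sqrt{2\ln(6/\delta)}$ |
| [3, Theorem 1] | $2B+\sqrt{2\ln(3/\delta)}$ |
| Theorem 2 | $B+\min(B,1)+\sqrt{2\ln(1/\delta)}$ |

The factor two on $B$ in the earlier bounds is the cost of symmetrization (see [16] for a different approach to reducing that cost). The gain in the logarithmic term is routine: it comes from applying concentration once, to all three samples together.

## 5 Conclusions

We proved the generalization error bound for PNU learning from one deterministic observation about maximizers and one shift of index in a Poisson sum. The proof has no second sample, random signs or contraction lemma, and it gives smaller constants. It does use the monotonicity of the loss, so it does not replace the contraction lemma for arbitrary Lipschitz losses.

## A Proof of Theorem 1

*Proof.* By symmetry of the loss, $\ell(g(X))$ and $\ell(-g(X))$ have the same variance. The three samples are independent, so (1) gives

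$$
\operatorname{Var}\hat R^\eta=(1+\eta)^2v_++(1-\eta)^2v_-+\eta^2v_u
=\operatorname{Var}\hat R_{\rm pn}-2\eta(v_--v_+)+\eta^2v.
$$

Both claims follow from this quadratic and the inequality $|v_--v_+|\le v$. ∎

## B Proof of Theorem 2

Let $\psi(t)=1-2\ell(t)=\max(-1,\min(1,t))$ and $\rho(t)=t-\psi(t)$. Both functions are nondecreasing. We first bound the expected deviation for a single sample.

**Lemma 3.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d. vectors in the feature space with $\|Z\|\le C_\phi$. For every $n\ge1$,*

$$
\mathbb E\sup_{\|w\|\le C_w}\left[\frac1n\sum_{i=1}^n\psi(\langle w,Z_i\rangle)-\mathbb E\psi(\langle w,Z\rangle)\right]\le\frac{B+m}{\sqrt n}.
$$

*Proof.* The bracket is bounded and continuous in $w$. By separability and monotone convergence, it suffices to let $w$ range over a finite list $W$ of points in the ball. For $k\ge0$, put

$$
F_k(w)=\sum_{i=1}^k\psi(\langle w,Z_i\rangle)-n\,\mathbb E\psi(\langle w,Z\rangle).
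$$

The last coefficient is $n$ for every $k$. Let $w_k$ be the first maximizer of $F_k$ in the list. It is a symmetric measurable function of $Z_1,\dots,Z_k$. We must show that $\mathbb EF_n(w_n)\le(B+m)\sqrt n$.

**Adding a point.** For every $k\ge1$,

$$
\langle w_k,Z_k\rangle\ge\langle w_{k-1},Z_k\rangle. \tag{4}
$$

Otherwise, since $\psi$ is nondecreasing,

$$
0\le F_k(w_k)-F_k(w_{k-1})\le F_{k-1}(w_k)-F_{k-1}(w_{k-1})\le0.
$$

Both vectors would then maximize both functions. The tie-breaking rule would force $w_k=w_{k-1}$, a contradiction.

**Averaging over the sample size.** Let $r(w)=\mathbb E\rho(\langle w,Z\rangle)$. We use, in order, the symmetry of $w_k$, inequality (4) with the monotonicity of $\rho$, and the independence of $w_{k-1}$ and $Z_k$:

$$
\mathbb E\sum_{i=1}^k\rho(\langle w_k,Z_i\rangle)
=k\,\mathbb E\rho(\langle w_k,Z_k\rangle)
\ge k\,\mathbb E\rho(\langle w_{k-1},Z_k\rangle)
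=k\,\mathbb Er(w_{k-1}).
$$

Let $N$ be Poisson with mean $n$, independent of the $Z_i$. Multiply by $\Pr(N=k)$ and sum over $k\ge1$. Since $k\Pr(N=k)=n\Pr(N=k-1)$, we obtain

$$
\mathbb E\left[\sum_{i=1}^N\rho(\langle w_N,Z_i\rangle)-n\,r(w_N)\right]\ge0. \tag{5}
$$

**Taking a second moment.** Put $\mu=\mathbb EZ$ and $S=\sum_{i=1}^NZ_i-n\mu$. Conditioning on $N$ gives

$$
\mathbb E\|S\|^2=\mathbb EN\cdot\mathbb E\|Z-\mu\|^2+\mathbb E(N-n)^2\cdot\|\mu\|^2=n\,\mathbb E\|Z\|^2.
$$

Because $\psi(t)+\rho(t)=t$, the sum of $F_N(w_N)$ and the bracket in (5) is $\langle w_N,S\rangle$. Hence

$$
\mathbb EF_N(w_N)\le\mathbb E\langle w_N,S\rangle\le C_w\sqrt{\mathbb E\|S\|^2}\le B\sqrt n.
$$

Finally, $F_n$ and $F_N$ differ by $|N-n|$ terms, each at most $m$ in absolute value. Thus $F_n(w_n)\le F_N(w_N)+m|N-n|$. Since $\mathbb E|N-n|\le\sqrt n$, the lemma follows. ∎

We also use the bounded differences inequality, whose usual proof is recalled in Appendix C.

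**Lemma 4** (McDiarmid [17]). *Let $T$ be a bounded measurable function of finitely many independent variables. Suppose that changing the $i$-th variable changes $T$ by at most $c_i$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
T\le\mathbb ET+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_ic_i^2}.
$$

*Proof of Theorem 2.* Let $T=2\sup_{g\in\mathcal G}\big(R(g)-\hat R^\eta(g)\big)$ and $\chi=\sum_ja_j/\sqrt{n_j}$. By (2) and $2\ell=1-\psi$,

$$
2\big(R(g)-\hat R^\eta(g)\big)=\sum_ja_j\left[\frac1{n_j}\sum_{i=1}^{n_j}\psi\big(s_jg(x_i^j)\big)-\mathbb E_j\psi\big(s_jg(X)\big)\right].
$$

Apply Lemma 3 to each bracket, with $Z=s_j\phi(X)$ and $X\sim p_j$. Since $a_j\ge0$, this gives $\mathbb ET\le(B+m)\chi$.

Changing one point of sample $j$ changes $T$ by at most $2a_j/n_j$. The squares of these bounds sum to $4\sum_ja_j^2/n_j\le4\chi^2$. By Lemma 4, with probability at least $1-\delta$,

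$$
T\le\Big(B+m+\sqrt{2\ln(1/\delta)}\Big)\chi.
$$

Since $\ell_{01}\le2\ell$, every $g\in\mathcal G$ satisfies $I(g)\le2R(g)\le2\hat R^\eta(g)+T$. This proves (3). ∎

## C Proof of Lemma 4

*Proof.* Let $\mathcal F_i$ be generated by the first $i$ variables, and put $D_i=\mathbb E[T\mid\mathcal F_i]-\mathbb E[T\mid\mathcal F_{i-1}]$. Given $\mathcal F_{i-1}$, the variable $D_i$ has mean zero and, by independence, lies in an interval of length $c_i$.

The function $\lambda\mapsto\ln\mathbb E[e^{\lambda D_i}\mid\mathcal F_{i-1}]$ and its derivative vanish at zero. Its second derivative is the variance of a distribution on that interval, and so is at most $c_i^2/4$. The function is therefore at most $\lambda^2c_i^2/8$.

Put $V=\sum_ic_i^2$, which we may assume is positive. Successive conditioning and Markov's inequality give

$$
\Pr(T-\mathbb ET>t)\le e^{\lambda^2V/8-\lambda t}\qquad(\lambda>0).
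$$

With $\lambda=4t/V$ and $t=\sqrt{V\ln(1/\delta)/2}$, the right side equals $\delta$. ∎
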